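\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\pr}{\operatorname{pr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\epsilon}
\newcommand{\pto}{\underset{p}{\rightarrow}}
\newcommand{\hl}{\hat{\lambda}_{k_n}}
\newcommand{\hG}{\hat{\Gamma}}
\newcommand{\hP}{\hat{\Psi}}
\newcommand{\hPi}{\hat{\Pi}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\begin{document}

\begin{center}
{\LARGE\bf Sharp conditions for the residual-based bootstrap in functional autoregressions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the residual-based bootstrap for a functional autoregression of order 1 which is fitted with $k_n\to\infty$ principal components. In the setting of Franke and Nyarige, we prove its validity for the sample mean and the covariance operators under the single rate condition $1/\lambda_{k_n}=O(\sqrt n)$ on the eigenvalues of the covariance operator. The order $\sqrt n$ is optimal, and no deterministic sequence $k_n$, however slowly it grows, works for all processes. For data-driven $k_n$, second moments and any stable operator, the distribution of the residuals is consistent if the last retained sample eigenvalue is at least of order $1/n$, which is optimal too. For the sample mean, the order $(\log n)^4/n$ suffices.
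\end{abstract}

\section{Introduction}

The monograph of \citet{Bosq} has made the functional autoregression of order 1, or FAR(1)-process,
\begin{equation}\label{FAR}
X_{t+1}=\Psi(X_t)+\eps_{t+1},
\end{equation}
the basic model for time series with values in a Hilbert space $\cH$; see \citet{HK} for methods and applications. The linear operator $\Psi$ is usually estimated by a regression on the first $k_n$ sample principal components. The residual-based bootstrap runs the fitted recursion with innovations drawn from the centered residuals.

The theory of this procedure is due to \citet{FN}, who build on \citet{Nyarige} and on the scalar results of \citet{KF}. They consider processes with
\begin{equation}\label{FNclass}
\E\|\eps_t\|^4<\infty,\quad \Psi\text{ Hilbert-Schmidt},\quad \|\Psi\|_\cL<1,\quad \lambda_1>\lambda_2>\ldots>0,
\end{equation}
where the $\lambda_j$ are the eigenvalues of the covariance operator of $X_t$. Let $a_j$ be the distance from $\lambda_j$ to the nearest other eigenvalue. They prove that the distribution of the residuals is consistent in the Mallows metric, and that the bootstrap is valid for the sample mean and the first two covariance operators, provided that $k_n\to\infty$ and, for some $\beta>1$,
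\begin{equation}\label{FNrate}
\frac{k_n}{n}\sum_{j=1}^{k_n}\frac1{a_j^2}\to0,\qquad
\frac1{\lambda_{k_n}}\sum_{j=1}^{k_n}\frac1{a_j}=O\left(\frac{n^{1/4}}{(\log n)^\beta}\right).
\end{equation}
For the residuals alone, the sum in the second condition may be omitted, and $\beta>1/2$ suffices. If $\lambda_j=j^{-2}$, these conditions require $k_n=o(n^{1/8})$ for the residuals and $k_n=o(n^{1/24})$ for the bootstrap.

Other theoretical work concerns different resampling schemes. \citet{PR} treat the stationary bootstrap. \citet{Pap} introduces a sieve bootstrap for the principal component scores, also under conditions on the gaps $a_j$; it has been applied to prediction bands by \citet{PS} and to partial sums by \citet{PWW}. \citet{KrF} consider kernel estimates of nonlinear autoregressions, and \citet{RKP} work in the frequency domain. For prediction, as opposed to resampling, gap conditions are known to be avoidable. \citet{HKi} prove consistency of the principal component predictor under fourth moments if the last retained sample eigenvalue satisfies $1/\hl=o(\sqrt n)$, and \citet{MR} obtain minimax rates for a ridge predictor under higher moment and smoothness conditions. For the residual-based bootstrap, we know of no published improvement of (\ref{FNrate}).

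We show that (\ref{FNrate}) can be replaced in all theorems of \citet{FN} by
$$
1/\lambda_{k_n}=O(\sqrt n),
$$
and that no larger order is admissible in the class (\ref{FNclass}). This follows from more general theorems in which $k_n$ may depend on the data in any way. For the residuals and the mean, these theorems require only second moments and a spectral radius of $\Psi$ below 1. For Gaussian data with $\lambda_j=j^{-2}$, they allow $k_n=o(n)$ for the residuals, $k_n=o(n/\log^4n)$ for the mean and $k_n=o(\sqrt n/\log^4n)$ for the covariance operators.

We keep the coupling method of \citet{KF} and \citet{FN}, as well as the centering of the lag-1 autocovariance found in the latter paper. The proofs there rest on convergence of the estimate $\hP_n$ in operator norm, which may fail under our assumptions. We prove instead a Poincar\'e inequality for the sample scores. It implies that the fitted recursion is stable and that its transfer function, applied to the residuals, is uniformly consistent. Several tools are borrowed: the recursion for quadratic forms of \citet{LW}, the iterated removal of outliers of \citet{DV}, and the Gaussian smoothing argument of \citet{AC} and \citet{Ol16}. Measuring the error of a projected linear equation by a Dirichlet form is familiar from temporal difference learning \citep{Ollivier,LO}.

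Section \ref{secmod} fixes the model and the notation.

Section \ref{secres} treats the empirical distribution of the residuals.

Section \ref{secboot} contains the results on the bootstrap and on the optimality of the rate conditions.

The proofs are collected in the appendix and in a supplement.

\section{The Model and the Estimates}\label{secmod}

Let $\cH$ be a real separable Hilbert space of infinite dimension. We write $\|\cdot\|_\cL$ and $\|\cdot\|_\cS$ for the operator norm and the Hilbert-Schmidt norm, $A^T$ for the adjoint of $A$, and $(y\otimes z)(x)=\langle y,x\rangle z$. The data $X_0,\ldots,X_n$ come from the stationary solution $X_t=\sum_{j\ge0}\Psi^j\eps_{t-j}$ of (\ref{FAR}), and $\Gamma=\E X_t\otimes X_t$, $C=\E X_t\otimes X_{t+1}$. Our standing assumptions are:

\medskip\noindent
i) the $\eps_t$ are i.i.d.\ with distribution $F$, mean 0 and $\sigma^2=\E\|\eps_t\|^2<\infty$,\\
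ii) $\Psi$ is bounded and has spectral radius less than 1,\\
iii) $\Gamma$ is injective.

\medskip
By ii), $\|\Psi^j\|_\cL$ decreases exponentially. The eigenvalues $\lambda_1\ge\lambda_2\ge\ldots>0$ of $\Gamma$, with orthonormal eigenvectors $v_j$, may have any multiplicities. We use the estimates
$$
\bar X_n=\frac1n\sum_{t=0}^{n-1}X_t,\quad
\hG_n=\frac1n\sum_{t=0}^{n-1}X_t\otimes X_t,\quad
\hat C_n=\frac1n\sum_{t=0}^{n-1}X_t\otimes X_{t+1}.
$$
With the ordered eigenvalues $\hat\lambda_j$ and eigenvectors $\hat v_j$ of $\hG_n$, let
$$
\hG_n^\dagger=\sum_{j\le k_n,\ \hat\lambda_j>0}\frac1{\hat\lambda_j}\hat v_j\otimes\hat v_j,\qquad
\hPi_{k_n}=\hG_n^\dagger\hG_n,\qquad \hP_n=\hat C_n\hG_n^\dagger .
$$
Unless it is called deterministic, $k_n$ may be any measurable function of the data.

The spectrum of $\Gamma$ enters our conditions through the decreasing function
$$
D(\alpha)=\log\det(I+\Gamma/\alpha)=\sum_{j\ge1}\log(1+\lambda_j/\alpha),\qquad D(0)=\infty .
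$$
Concavity of the logarithm and dominated convergence give, for $0<\eta\le1$,
\begin{equation}\label{Dprop}
D(\eta\alpha)\le D(\alpha)/\eta,\qquad \alpha D(\alpha)\le\tr\Gamma,\qquad \lim_{\alpha\to0}\alpha D(\alpha)=0 .
\end{equation}
Some statements use the additional condition that, for some $K\ge3$,
\begin{equation}\label{kurt}
\E\langle\eps_t,x\rangle^4\le K\big(\E\langle\eps_t,x\rangle^2\big)^2\quad\text{for all }x\in\cH .
\end{equation}
It holds for Gaussian innovations, and we assume it only where we say so. We abbreviate ``with probability tending to 1'' by w.h.p.

\section{Consistency of the empirical distribution of the sample residuals}\label{secres}

For distributions $G,G'$ on a separable Hilbert space, the Mallows distance $d_p(G,G')$ is the minimum of $(\E\|Y-Y'\|^p)^{1/p}$ over all pairs $Y,Y'$ with these marginals \citep[Lemma 8.1]{BF}. Let $\hat F_n$ be the empirical distribution of
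$$
\tilde\eps_t=\hat\eps_t-\frac1n\sum_{s=1}^n\hat\eps_s,\qquad\text{where }\ \hat\eps_t=X_t-\hP_n(X_{t-1}),\quad t=1,\ldots,n .
$$

\begin{thm}\label{thmres}
If $k_n\pto\infty$ and
\begin{equation}\label{rate1}
D(\hl)=o_p(n),
\end{equation}
then $d_2(\hat F_n,F)\pto0$. In particular, this holds if $k_n\pto\infty$ and $1/\hl=O_p(n)$.
\end{thm}

Thus the rule $k_n=\max\{j:\hat\lambda_j\ge\hat\lambda_1/n\}$ works for every process satisfying i)--iii). For deterministic $k_n$, the following lemma translates conditions on $\hl$ into conditions on the true eigenvalues. Its proof is in the supplement.

\begin{lemma}\label{lemeig}
Let $k_n\to\infty$ be deterministic.\\
a) If $\E\|\eps_t\|^4<\infty$ and $1/\lambda_{k_n}=O(\sqrt n)$, then $\hl\ge\lambda_{k_n}/2$ w.h.p.\\
b) If (\ref{kurt}) holds and $D(\lambda_{2k_n})=o(n)$, then $\hl\ge c\lambda_{2k_n}$ w.h.p.\ for some $c>0$.
\end{lemma}

For exponentially and polynomially decreasing eigenvalues we get the following ranges of $k_n$.

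\begin{lemma}\label{lemex1}
Assume (\ref{kurt}), and let $k_n\to\infty$ be deterministic. Then (\ref{rate1}) holds\\
a) for $k_n=o(\sqrt n)$ if $\lambda_j\asymp a^j$ with $0<a<1$,\\
b) for $k_n=o(n)$ if $\lambda_j\asymp j^{-a}$ with $a>1$.
\end{lemma}
\begin{proof}
In case a), $D(\lambda_{2k})\le\sum_j\log(1+ca^{j-2k})=O(k^2)$. In case b), $D(\lambda_{2k})\le\int_0^\infty\log(1+c(k/x)^a)\,dx=O(k)$. By Lemma \ref{lemeig} b) and (\ref{Dprop}), $D(\hl)=O_p(D(\lambda_{2k_n}))$.
\end{proof}

In b), $o(n)$ cannot be replaced by $O(n)$, because for Gaussian data all residuals vanish if $k_n=n$.

\section{The residual-based bootstrap}\label{secboot}

The pseudodata are generated in two steps.

\textbf{1)} Given the data, draw $\eps_1^*,\ldots,\eps_n^*$ independently from $\hat F_n$.

\textbf{2)} Start from $X_0^*=X_0$ or from $X_0^*=0$, and put $X_t^*=\hP_n(X_{t-1}^*)+\eps_t^*$.

\medskip
Let $\bar X_n^*,\hG_n^*,\hat C_n^*$ be the estimates computed from $X_0^*,\ldots,X_n^*$, and let $\E^*$ denote expectation given the data. For a statistic $T$ and a bootstrap statistic $T^*$, $d_2(T,T^*)$ is the distance between the law of $T$ and the conditional law of $T^*$. We need the logarithmic factor
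$$
L_n(\alpha)=(\log n)^2\log^2(n+1/\alpha),
$$
which is of order $\log^4n$ as long as $1/\alpha$ grows at most like a power of $n$.

\subsection{Bootstrapping the sample mean}

\begin{thm}\label{thmmean}
Let $k_n\pto\infty$ and
\begin{equation}\label{rate2}
L_n(\hl)\,D(\hl)=o_p(n).
\end{equation}
Suppose that $n\hl\pto\infty$ or that (\ref{kurt}) holds. Then $\hP_n$ has spectral radius less than 1 w.h.p., and
$$
n\,d_2^2(\bar X_n,\bar X_n^*)\pto0 .
$$
In particular, this holds if $k_n\pto\infty$ and $1/\hl=O_p(n/\log^4n)$.
\end{thm}

The theorem covers noncompact $\Psi$, for which no estimate of finite rank converges in operator norm.

\subsection{Bootstrapping the covariance operators}

For random operators we define $d_2$ by the Hilbert-Schmidt norm. This distance dominates the one based on the operator norm which is used by \citet{FN}.

\begin{thm}\label{thmcov}
Let $\E\|\eps_t\|^4<\infty$, let $\Psi$ be compact or $\|\Psi\|_\cL<1$, and let $k_n\pto\infty$. Assume one of the following conditions:\\
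a) $1/\hl=O_p(\sqrt n)$,\\
b) the conditions of Theorem \ref{thmmean} hold with $o_p(\sqrt n)$ on the right-hand side of (\ref{rate2}).\\
Then
$$
n\,d_2^2\big(\hG_n-\Gamma,\ \hG_n^*-\hG_n\big)\pto0,\qquad
n\,d_2^2\big(\hat C_n-C,\ \hat C_n^*-\hat C_n\hPi_{k_n}\big)\pto0 .
$$
\end{thm}

Combining the three theorems with Lemma \ref{lemeig} a), we obtain the announced replacement for (\ref{FNrate}).

\begin{cor}\label{cor}
Let $\E\|\eps_t\|^4<\infty$, and let $\Psi$ be compact or $\|\Psi\|_\cL<1$. If $k_n\to\infty$ is deterministic and $1/\lambda_{k_n}=O(\sqrt n)$, then the conclusions of Theorems \ref{thmres}, \ref{thmmean} and \ref{thmcov} hold.
\end{cor}

Under (\ref{kurt}), the bounds in the proof of Lemma \ref{lemex1} give the following ranges.

\begin{lemma}
Assume (\ref{kurt}), and let $k_n\to\infty$ be deterministic.\\
a) If $\lambda_j\asymp a^j$ with $0<a<1$, then (\ref{rate2}) holds for $k_n=o(n^{1/4}/\sqrt{\log n})$, and condition b) of Theorem \ref{thmcov} holds for $k_n=o(n^{1/8}/\sqrt{\log n})$.\\
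b) If $\lambda_j\asymp j^{-a}$ with $a>1$, the corresponding ranges are $k_n=o(n/\log^4n)$ and $k_n=o(\sqrt n/\log^4n)$.
\end{lemma}

\subsection{Optimality of the rate conditions}

As the fitted regression has only $k_n$ regressors, one might expect $k_n=o(n)$ to be sufficient in general. Part a) of the next theorem shows that no condition on the growth of $k_n$ alone suffices.

\begin{thm}\label{thmsharp}
a) For every deterministic sequence $k_n\to\infty$ there is a process satisfying (\ref{FNclass}), with bounded innovations, for which $d_2(\hat F_n,F)$ does not converge to 0 in probability.

b) Let $b_n>0$ be nondecreasing with $\limsup b_n/\sqrt n=\infty$. There are a process satisfying (\ref{FNclass}) and a deterministic sequence $k_n\to\infty$ with $1/\lambda_{k_n}=O(b_n)$ such that none of
$$
d_2(\hat F_n,F),\qquad n\,d_2^2(\bar X_n,\bar X_n^*),\qquad n\,d_2^2\big(\hG_n-\Gamma,\hG_n^*-\hG_n\big)
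$$
converges to 0 in probability.

c) Let $b_n>0$ be nondecreasing with $\limsup b_n/n=\infty$, and let $k_n$ be the number of $\hat\lambda_j\ge1/b_n$. There is a Gaussian process with $\Psi=0$ for which neither of the first two quantities in b) converges to 0 in probability.
\end{thm}

Hence, for nondecreasing $b_n$, the condition $1/\lambda_{k_n}=O(b_n)$ guarantees the validity of the bootstrap throughout the class (\ref{FNclass}) if and only if $b_n=O(\sqrt n)$. By c), the order $n$ for $1/\hl$ in Theorem \ref{thmres} is optimal, and the order in Theorem \ref{thmmean} is optimal up to the factor $\log^4n$. We do not know whether this factor can be removed, and we do not claim that the conditions on $\hl$ in Theorem \ref{thmcov} are optimal.

\section{Appendix - Technical Lemmas and Proofs}

We drop the indices of $\hG_n,\hP_n,\hPi_{k_n}$ and put $Q=I-\hPi$, $\Delta=\hP-\Psi\hPi$. Constants $c$ may change from line to line and depend at most on the law of the process. Where complex numbers occur, $\cH$ is complexified, with a scalar product which is linear in the first argument.

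For $y,y'\in\cH^n$, and likewise for scalar or vector entries, let
$$
(y,y')=\frac1n\sum_{t=1}^n\langle y_t,y_t'\rangle,\qquad |y|_p^p=\frac1n\sum_{t=1}^n\|y_t\|^p,\qquad |y|=|y|_2 .
$$
For a sequence $u_0,\ldots,u_n$ we write $u_-=(u_0,\ldots,u_{n-1})$ and $u_+=(u_1,\ldots,u_n)$. The vectors $\eps,\hat\eps,\tilde\eps$ have entries indexed by $1,\ldots,n$. Operators on $\cH$ act entrywise, so that $X_+=\Psi X_-+\eps$.

The matrix $P=(n^{-1}\langle\hG^\dagger X_{s-1},X_{t-1}\rangle)_{s,t=1}^n$ is the projection onto the $k_n$ leading eigenvectors of the Gram matrix of $X_0,\ldots,X_{n-1}$, omitting any with eigenvalue 0. It acts on $\cH^n$ as an orthogonal projection which commutes with entrywise operators. From the definitions,
\begin{equation}\label{ident}
PX_-=\hPi X_-,\quad PX_+=\hP X_-,\quad P\eps=\Delta X_-,\quad
\hat\eps=(I-P)X_+=\eps+\Psi QX_--P\eps .
\end{equation}
Let $\|x\|_\dagger^2=\langle\hG^\dagger x,x\rangle$. For an operator $\Phi$ with $\Phi=\Phi\hPi$ we have $|\Phi X_-|=\|\Phi\hG^{1/2}\|_\cS$, and therefore
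\begin{equation}\label{point}
\|\Phi x\|\le|\Phi X_-|\,\|x\|_\dagger .
\end{equation}

Our rate conditions have the form $\varphi_n(\hl)\pto0$ with a decreasing bijection $\varphi_n$ of $(0,\infty)$. Choose $\eta_n\downarrow0$ such that $\varphi_n(\hl)\le\eta_n$ w.h.p., and put $\alpha=\alpha_n=\varphi_n^{-1}(\eta_n)$. Then $\alpha$ is deterministic, $\varphi_n(\alpha)\to0$, and the event
$$
\Omega_\alpha=\{\hl\ge\alpha\}
$$
occurs w.h.p. In the proofs of Theorems \ref{thmres}, \ref{thmmean} and \ref{thmcov} we work on this event. As $\hl\le\tr\hG/k_n\pto0$, we have $\alpha\to0$ and $D(\alpha)\to\infty$. For the same reason, (\ref{Dprop}) gives $D(\hl)=o_p(1/\hl)$, which yields the last sentences of Theorems \ref{thmres} and \ref{thmmean}.

The first lemma uses the recursion of \citet{LW}.

\begin{lemma}\label{lemdet}
For every $\alpha>0$ and for $t\in\{0,n\}$,
$$
\E\big[|P\eps|^2\,1_{\Omega_\alpha}\big]\le\frac{2\sigma^2D(\alpha)}n,\qquad
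\E\left[\log\left(1+\frac{\|X_t\|_\dagger^2}{2n}\right)1_{\Omega_\alpha}\right]\le\frac{D(\alpha)}n .
$$
\end{lemma}
\begin{proof}
Let $V_t=n\alpha I+\sum_{s=0}^{t-1}X_s\otimes X_s$ and $l_t=\langle V_t^{-1}X_t,X_t\rangle$. The determinant formula for updates of rank one, Hadamard's inequality in the basis $v_j$ and Jensen's inequality give
\begin{equation}\label{logdet}
\sum_{t=0}^{n-1}\E\log(1+l_t)=\E\log\det(I+\hG/\alpha)\le D(\alpha).
\end{equation}
Put $S_t=\sum_{s=1}^tX_{s-1}\otimes\eps_s$ and $q_t=\|S_tV_t^{-1/2}\|_\cS^2$. As $\eps_t$ is centered and independent of $(S_{t-1},V_t,X_{t-1})$, and as $V_t\ge V_{t-1}$,
$$
\E q_t\le\E q_{t-1}+\sigma^2\E\langle V_t^{-1}X_{t-1},X_{t-1}\rangle=\E q_{t-1}+\sigma^2\E\frac{l_{t-1}}{1+l_{t-1}} .
$$
Since $l/(1+l)\le\log(1+l)$, we get $\E q_n\le\sigma^2D(\alpha)$. On $\Omega_\alpha$ we have $\hG^\dagger\le2nV_n^{-1}$. With $\Delta=S_n\hG^\dagger/n$ this gives $|P\eps|^2=\|\Delta\hG^{1/2}\|_\cS^2\le2q_n/n$, and it also gives $\|X_n\|_\dagger^2\le2nl_n$.

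Deleting $X_0,\ldots,X_{n-t-1}$ from $V_n$ increases $l_n$ to a variable which is distributed as $l_t$. So $\E\log(1+l_n)$ is at most each summand in (\ref{logdet}), which proves the claim for $X_n$. For $X_0$, enter the observations in the order $X_{n-1},\ldots,X_0$. Then (\ref{logdet}) remains true, $\|X_0\|_\dagger^2\le2nl_{n-1}$, and the last summand is the smallest.
\end{proof}

\begin{proof}(\textbf{Theorem \ref{thmres}})
On $\{k_n\ge k\}$, the optimality of principal components gives
$$
|QX_-|^2=\sum_{j>k_n}\hat\lambda_j\le\sum_{j>k}\langle\hG v_j,v_j\rangle ,
$$
and the right-hand side has mean $\sum_{j>k}\lambda_j$. Hence $|QX_-|\pto0$. By (\ref{ident}) and Lemma \ref{lemdet},
\begin{equation}\label{resL2}
|\hat\eps-\eps|\le\|\Psi\|_\cL|QX_-|+|P\eps|\pto0 .
\end{equation}
Let $F_n$ and $\bar\eps$ be the empirical distribution and the mean of $\eps_1,\ldots,\eps_n$. Then $d_2(\hat F_n,F_n)\le|\tilde\eps-\eps|\le|\hat\eps-\eps|+\|\bar\eps\|\pto0$. Finally, $d_p(F_n,F)\to0$ a.s.\ whenever $F$ has a finite moment of order $p$ \citep[Lemma 8.4]{BF}.
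\end{proof}

The next three lemmas show that no linear combination of the retained scores is close to a pure oscillation. As only second moments are available, we first remove outliers in the manner of \citet{DV}.

\begin{lemma}\label{lemout}
Let $Z$ have mean 0 and a covariance operator $\le\Gamma$. Let $\beta>0$, $0<p\le1/8$ and $M=D(\beta)/p$. There is a Borel set $G$ with $\pr(Z\notin G)\le p$ such that
$$
\mu=\E(Z\mid Z\in G),\qquad\Lambda=\beta I+\E\big[(Z-\mu)\otimes(Z-\mu)1_G(Z)\big]
$$
satisfy $\|\Lambda^{-1/2}(x-\mu)\|^2\le M$ for all $x\in G$.
\end{lemma}
\begin{proof}
Start with $G_0=\cH$, define $\mu_i,\Lambda_i$ from $G_i$ as above, and let
$G_{i+1}=\{x\in G_i:\|\Lambda_i^{-1/2}(x-\mu_i)\|^2\le M\}$. We show by induction that
$$
0\le\log\det(\Lambda_i/\beta)\le D(\beta)-M\pr(Z\notin G_i).
$$
This is clear for $i=0$. Let $B_i=\E[(Z-\mu_i)\otimes(Z-\mu_i)1_{G_i\setminus G_{i+1}}(Z)]$. Then $\Lambda_i-B_i\ge\beta I$, and $\log(1-x)\le-x$ gives
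$$
0\le\log\det\frac{\Lambda_i-B_i}\beta\le\log\det\frac{\Lambda_i}\beta-\tr(\Lambda_i^{-1}B_i)\le D(\beta)-M\pr(Z\notin G_{i+1}).
$$
In particular $\pr(Z\notin G_{i+1})\le p$, so $\mu_{i+1}$ is defined. Centering at $\mu_{i+1}$ instead of $\mu_i$ gives $\Lambda_{i+1}\le\Lambda_i-B_i$, which completes the induction. The set $G=\bigcap_iG_i$ has the required properties, because $\mu_i\to\mu$ and $\Lambda_i\to\Lambda$ in norm.
\end{proof}

We use Lemma 1 of \citet{Ol10}, which, as noted there, holds in separable Hilbert spaces. For i.i.d.\ $Y_i$ with $\|Y_i\|^2\le M$ and $\|\E Y_i\otimes Y_i\|_\cL\le1$ it gives
\begin{equation}\label{oliv}
\pr\left(\Big\|\frac1N\sum_{i=1}^NY_i\otimes Y_i-\E Y_1\otimes Y_1\Big\|_\cL\ge\frac14\right)\le4N^2e^{-N/(288M)} .
\end{equation}

\begin{lemma}\label{lemiid}
In the situation of Lemma \ref{lemout}, let $Z_1,\ldots,Z_N$ be independent copies of $Z$, and let $2\le\ell\le N$ be an integer. There are absolute constants $c_0,c_1>0$ such that, with probability at least $1-8N^2e^{-c_0N/(M+1)}-Ne^{-\ell/4}$, for all $\theta$ and all complex $\zeta$ with $|\zeta|=1$,
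$$
\sum_{i=1}^N|\langle Z_i-\mu,\theta\rangle|^2+N\langle\Lambda\theta,\theta\rangle
\le c_1\ell^2\left(\sum_{i=1}^{N-1}|\langle Z_i-\zeta Z_{i+1},\theta\rangle|^2+N\beta\|\theta\|^2\right).
$$
\end{lemma}
\begin{proof}
All constants in this proof are absolute. Put $\chi_i=1_G(Z_i)$, $\pi=\E\chi_i\ge7/8$ and $y_i=\chi_i\Lambda^{-1/2}(Z_i-\mu)$. The $y_i$ are centered, satisfy $\|y_i\|^2\le M$ and have covariance operator $V=I-\beta\Lambda^{-1}$. For odd $i<N$, the vectors
$$
x_i=(\chi_{i+1}y_i,\ \chi_iy_{i+1},\ \chi_i\chi_{i+1})\in\cH\oplus\cH\oplus\mathbb R
$$
are i.i.d., with $\|x_i\|^2\le2M+1$ and $\E x_i\otimes x_i=\mathrm{diag}(\pi V,\pi V,\pi^2)$. By (\ref{oliv}) and Hoeffding's inequality, the following event has at least the stated probability: the empirical second moment operators of the $y_i$ and of the $x_i$ are within $1/4$ of their means, and among any $\ell$ consecutive indices at least $\ell/2$ have $\chi_i=1$.

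Work on this event, and let $\mathcal E$ be the bracket on the right-hand side of the assertion. Put
$$
\phi=\Lambda^{1/2}\theta,\quad w_i=\langle Z_i-\mu,\theta\rangle,\quad s=(1-\zeta)\langle\mu,\theta\rangle,\quad
g_i=\langle Z_i-\zeta Z_{i+1},\theta\rangle=w_i-\zeta w_{i+1}+s .
$$
Then $\chi_i\chi_{i+1}g_i=\langle x_i,(\phi,-\bar\zeta\phi,\bar s)\rangle$. So the average of $|g_i|^2$ over the odd $i<N$ is at least
$$
2\pi\big(\|\phi\|^2-\beta\|\theta\|^2\big)+\pi^2|s|^2-\tfrac14\big(2\|\phi\|^2+|s|^2\big)\ge\|\phi\|^2+\tfrac12|s|^2-2\beta\|\theta\|^2 .
$$
Hence $N(\|\phi\|^2+|s|^2)\le c\,\mathcal E$. It follows that
$$
\sum_i\chi_i|w_i|^2\le\tfrac54N\|\phi\|^2\le c\,\mathcal E,\qquad
\sum_i\big(|w_i|-|w_{i+1}|\big)^2\le\sum_i|g_i-s|^2\le c\,\mathcal E .
$$
Let $J$ be an interval of $\ell$ indices, and let $T_J$ be the sum of $(|w_i|-|w_{i+1}|)^2$ over $i,i+1\in J$. For $i,j\in J$ we have $|w_i|^2\le2|w_j|^2+2\ell T_J$. Averaging over the $j$ with $\chi_j=1$ and summing over $i$,
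$$
\sum_{i\in J}|w_i|^2\le4\sum_{j\in J}\chi_j|w_j|^2+2\ell^2T_J .
$$
It remains to cover $\{1,\ldots,N\}$ by such intervals, using each index at most twice.
\end{proof}

\begin{lemma}\label{lempoin}
Under the conditions of Theorem \ref{thmmean} there is a constant $c$ such that, with $\kappa=cL_n(\alpha)$, the following holds w.h.p. For all operators $\Phi=\Phi\hPi$ and all $|z|=1$, the sequence $u_t=\Phi X_t$ satisfies
\begin{equation}\label{poin}
|u_-|^2\le\kappa\,|u_--zu_+|^2 .
\end{equation}
\end{lemma}
\begin{proof}
By summing over coordinates, it suffices to treat $u_t=\langle X_t,\theta\rangle$ with $\theta=\hPi\theta$. For such $\theta$ we have $\alpha\|\theta\|^2\le|u_-|^2$.

\textbf{a)} Let $\ell=\lceil8\log n\rceil$ and $\beta=\eta\alpha/\ell^2$, with a small constant $\eta$ to be chosen. Let $p=1/(16K)$ if (\ref{kurt}) is assumed, and $p=1/8$ otherwise. Let $m\ge1$ be minimal with $\|\Psi^m\|_\cL^2\le\alpha/n$, so that $m\le c\log(n+1/\alpha)$. Put
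$$
Z_t=\sum_{j=0}^{m-1}\Psi^j\eps_{t-j}=X_t-\Psi^mX_{t-m} .
$$
The sum $\sum_{t=0}^{n-1}\|X_t-Z_t\|^2$ has mean at most $\alpha\tr\Gamma=o(n\beta)$, so it is at most $n\beta$ w.h.p.

Split $\{0,\ldots,n-1\}$ into its residue classes modulo $m$. Within each class the $Z_t$ are i.i.d., and we apply Lemma \ref{lemiid} with $\zeta=z^m$ and the same $G,\mu,\Lambda$ for all classes. Here $N\asymp n/m$, and $M\le\ell^2D(\alpha)/(\eta p)$ by (\ref{Dprop}). As $L_n(\alpha)D(\alpha)=o(n)$, we get $N/((M+1)\log n)\to\infty$. Therefore $N\ge\ell$, and the exceptional probabilities of the $m$ classes add up to $o(1)$.

Add the $m$ inequalities, replace $Z_t$ by $X_t$, and use $u_t-z^mu_{t+m}=\sum_{j<m}z^j(u_{t+j}-zu_{t+j+1})$. With $\nu=\langle\mu,\theta\rangle$ and an absolute constant $c_2$, this gives
\begin{equation}\label{poin0}
|u_--\nu|^2+\langle\Lambda\theta,\theta\rangle\le c_2\ell^2m^2|u_--zu_+|^2+c_2\eta\,|u_-|^2 .
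\end{equation}

\textbf{b)} We show that the left-hand side of (\ref{poin0}) is at least $|u_-|^2/2$ w.h.p., simultaneously for all $\theta$. The lemma then follows by taking $\eta\le1/(4c_2)$.

If $n\hl\pto\infty$, then $\|\bar X_n\|^2=O_p(1/n)$ gives
$$
|u_--\nu|^2\ge|u_-|^2-|\langle\bar X_n,\theta\rangle|^2\ge|u_-|^2\big(1-\|\bar X_n\|^2/\hl\big)=|u_-|^2(1-o_p(1)).
$$
If (\ref{kurt}) holds, it also holds for $Z=Z_t$, which is a sum of independent centered terms, because $K\ge3$. For real $\theta$ put $s^2=\E\langle Z,\theta\rangle^2$. The Cauchy-Schwarz inequality gives $\E\langle Z,\theta\rangle^21_{G^c}(Z)\le\sqrt{Kp}\,s^2=s^2/4$ and $\nu^2\le ps^2/(1-p)^2\le s^2/4$. Hence $\langle\Lambda\theta,\theta\rangle\ge\frac34s^2-\nu^2\ge\nu^2$. Adding real and imaginary parts, $|\nu|^2\le\langle\Lambda\theta,\theta\rangle$ for all $\theta$. Now use $|u_-|^2\le2|u_--\nu|^2+2|\nu|^2$.
\end{proof}

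The following lemma takes the place of consistency in operator norm. For $|z|=1$ we write $R=(I-z\Psi)^{-1}$ and $\hat R=(I-z\hP)^{-1}$. By ii), $\sup_z\|R\|_\cL<\infty$.

\begin{lemma}\label{lemtrans}
Under the conditions of Theorem \ref{thmmean}, we have\\
a) w.h.p., $\hP$ has spectral radius less than 1, and $\sum_{j\ge0}|\hP^jX_-|^2=O_p(\kappa)$,\\
b) $\sup_z|\hat R\tilde\eps-R\eps|\pto0$,\\
c) $\sup_z\sup_{j\ge0}\|\hat R\hP^jX_t\|^2=O_p(\kappa D(\alpha))$ for $t\in\{0,n\}$,\\
d) $\sup_z|\Delta\hat R\hat\eps|^2=O_p(\kappa D(\alpha)/n)$.
\end{lemma}
\begin{proof}
By Lemma \ref{lemdet}, $\|X_0\|_\dagger^2$ and $\|X_n\|_\dagger^2$ are $O_p(D(\alpha))$, hence at most $n/(2\kappa)$ w.h.p. We work on the event where this and Lemma \ref{lempoin} hold. Let $\Phi=\Phi\hPi$, $u_t=\Phi X_t$ and $g=|u_--zu_+|$. By (\ref{point}) and (\ref{poin}), $\|u_0\|^2,\|u_n\|^2\le ng^2/2$. As $Pu_-=u_-$, we obtain
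\begin{equation}\label{coer}
\mathrm{Re}\,(u_--zPu_+,u_-)=\frac12\left(g^2+\frac{\|u_0\|^2-\|u_n\|^2}n\right)\ge\frac{g^2}4\ge\frac{|u_-|^2}{4\kappa}
\end{equation}
and
\begin{equation}\label{resg}
|\Phi\hat\eps|=|(I-P)u_+|=|(I-P)(u_--zu_+)|\le g .
\end{equation}

\textbf{a)} The operators $\Phi=\Phi\hPi$ form a complex Hilbert space with norm $|\Phi X_-|$. Since $\Phi\hP X_-=Pu_+$, (\ref{coer}) says that the map $A:\Phi\mapsto\Phi\hP$ has numerical radius $w(A)\le1-1/(4\kappa)$. Berger's power inequality $w(A^j)\le w(A)^j$ \citep{Pearcy} and $\|A^j\|\le2w(A^j)$ give
\begin{equation}\label{power}
|\Phi\hP^jX_-|\le2e^{-j/(4\kappa)}|\Phi X_-|,\qquad j\ge0 .
\end{equation}
Take $\Phi=\hP$, for which $|\Phi X_-|\le|X_+|=O_p(1)$. This proves the bound on the sum. Together with (\ref{point}) it shows that $\|\hP^j\|_\cL$ decreases exponentially in $j$.

\textbf{b)} From $\hP Q=0$ we get $\hat RQ=Q$. Put $\Phi=(\hat R-R)\hPi$, $u_t=\Phi X_t$ and $r_t=(I-R)QX_t$, so that $(\hat R-R)X_t=u_t+r_t$. The definitions of $\hat R$ and $R$ give
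$$
\hat RX_--zP\hat RX_+=X_-=RX_--zR(X_+-\eps).
$$
Applying $P$, we find $u_--zPu_+=zP(r_++R\eps)$. By (\ref{coer}) and (\ref{poin}),
$$
g^2/4\le|(r_+,u_-)|+c\sqrt\kappa\,|P\eps|\,g .
$$
The first term must be bounded without a factor $\sqrt\kappa$, because $k_n$ may grow very slowly. As $Pr_-=0$, we have $(r_-,u_-)=0$, so only boundary terms contribute to $(r_+,u_+)$. Hence
$$
|(r_+,u_-)|\le|r_+|g+|(r_+,u_+)|\le|r_+|g+\frac{\|r_0\|\|u_0\|+\|r_n\|\|u_n\|}n\le\big(2|r_+|+|r_-|\big)g .
$$
Since $|QX_+|^2\le|QX_-|^2+\|X_n\|^2/n$, Lemma \ref{lemdet} yields
\begin{equation}\label{gsmall}
\sup_zg\le c\big(|QX_-|+|QX_+|+\sqrt\kappa\,|P\eps|\big)\pto0 .
\end{equation}
By (\ref{resg}) and (\ref{resL2}), $|\hat R\hat\eps-R\eps|\le g+|r_+|+c|\hat\eps-\eps|\pto0$ uniformly in $z$. Centering the residuals adds at most $c\|\bar\eps\|$.

\textbf{c)} With $\Phi$ from b), $\hat R=R\hPi+Q+\Phi$. By (\ref{point}), (\ref{power}) and (\ref{poin}),
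$$
\|\hat R\hP^jx\|\le c\big(\|x\|+2|X_+|\,\|x\|_\dagger\big)+2\sqrt\kappa\,g\,\|x\|_\dagger .
$$
Now use (\ref{gsmall}) and $\|X_t\|_\dagger^2=O_p(D(\alpha))$.

\textbf{d)} This time let $\Phi=\Delta\hat R$. Then $\Phi Q=\Delta Q=0$ and $\Phi-z\Phi\hP=\Delta$, so $u_--zPu_+=P\eps$. By (\ref{coer}) and (\ref{poin}), $g\le4\sqrt\kappa\,|P\eps|$. The claim follows from (\ref{resg}) and Lemma \ref{lemdet}.
\end{proof}

We also need variance bounds for linear processes which involve only the transfer function. Let $\omega$ and $\omega_s$, $s\in\mathbb Z$, be i.i.d. Let $a=(a_j)_{j\ge0}$ be $\cH$-valued functions with $\E a_j(\omega)=0$ and $\sum_j(\E\|a_j(\omega)\|^p)^{1/p}<\infty$, and put $a_j=0$ for $j<0$. Define
$$
N_p(a)=\sup_{|z|=1}\Big(\E\Big\|\sum_jz^ja_j(\omega)\Big\|^p\Big)^{1/p},\qquad U_t^a=\sum_{s\ge1}a_{t-s}(\omega_s).
$$

\begin{lemma}\label{lemlin}
Let $h\ge0$, and let $t$ run from $0$ to $n-1$.\\
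a) For $p=2$ and fixed $x_t\in\cH$, we have $\E\|\sum_tx_t\otimes U_{t+h}^a\|_\cS^2\le N_2(a)^2\sum_t\|x_t\|^2$. In particular, $\E\|\sum_tU_t^a\|^2\le nN_2(a)^2$.\\
b) For $p=4$ and two such families $a,b$, the sum $T=\sum_tU_t^a\otimes U_{t+h}^b$ satisfies $\E\|T-\E T\|_\cS^2\le3nN_4(a)^2N_4(b)^2$.\\
The same bounds hold if $s$ runs through $\mathbb Z$ in the definition of $U_t^a$.
\end{lemma}
\begin{proof}
Write $a(z)=\sum_jz^ja_j(\omega)$. Integrals refer to the uniform distribution on the unit circle.

a) By independence and Parseval's identity, the left-hand side is at most
$$
\sum_{s\in\mathbb Z}\E\Big\|\sum_tx_t\otimes a_{t+h-s}(\omega)\Big\|_\cS^2=\int\Big\|\sum_tz^{-t}x_t\Big\|^2\,\E\|a(z)\|^2\,dz .
$$

b) We have $T=\sum_{s,s'}B_{ss'}$ with $B_{ss'}=\sum_ta_{t-s}(\omega_s)\otimes b_{t+h-s'}(\omega_{s'})$. Terms with different sets $\{s,s'\}$ are uncorrelated. By Parseval's identity in two variables, the terms with $s\ne s'$ contribute at most
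$$
2\iint\Big|\sum_t(zz')^t\Big|^2\,\E\|a(z)\|^2\,\E\|b(z')\|^2\,dz\,dz'\le2nN_2(a)^2N_2(b)^2 .
$$
By Young's convolution inequality, the terms with $s=s'$ contribute at most
$$
n\,\E\Big(\sum_j\|a_j(\omega)\|\,\|b_{j+h}(\omega)\|\Big)^2\le n\,\E\left[\int\|a(z)\|^2dz\int\|b(z)\|^2dz\right]\le nN_4(a)^2N_4(b)^2 .
$$
\end{proof}

\begin{proof}(\textbf{Theorem \ref{thmmean}})
Stability is part of Lemma \ref{lemtrans}. We couple the innovations as \citet{FN} do. Given the data, let $\omega=(J,\eps')$, where $J$ is uniform on $\{1,\ldots,n\}$, $\eps'$ has distribution $F$, and $\E^*\|\eps_J-\eps'\|^p=d_p^p(F_n,F)$. In this proof $p=2$. Put $a_j(\omega)=\hP^j\tilde\eps_J$ and $b_j(\omega)=\Psi^j\eps'$. Then $N_p(b)\le c$ and
\begin{equation}\label{Nab}
N_p(a-b)\le\sup_z|\hat R\tilde\eps-R\eps|_p+c\,d_p(F_n,F).
\end{equation}
With an independent copy $X_0'$ of $X_0$, the sequences
$$
X_t^*=U_t^a+\hP^tX_0^*,\qquad X_t'=U_t^b+\Psi^tX_0'
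$$
are versions of the pseudodata and of the data. The sum $\sum_{t<n}\Psi^tX_0'$ is bounded in $L^2$. By Lemma \ref{lemtrans} c) with $z=1$,
$$
\Big\|\sum_{t<n}\hP^tX_0^*\Big\|^2=\big\|(I-\hP)^{-1}(I-\hP^n)X_0^*\big\|^2=O_p(\kappa D(\alpha))=o_p(n).
$$
Lemma \ref{lemlin} a) therefore gives $\sqrt n\,d_2(\bar X_n,\bar X_n^*)\le N_2(a-b)+o_p(1)$. This tends to 0 in probability by (\ref{Nab}) and Lemma \ref{lemtrans} b).
\end{proof}

\begin{proof}(\textbf{Theorem \ref{thmcov}})
Under condition a), (\ref{Dprop}) gives $D(\hl)/(n\hl)\pto0$, so we can choose $\alpha$ with $D(\alpha)=o(n\alpha)$. Then $n\alpha\to\infty$, $L_n(\alpha)=O(\log^4n)$ and $D(\alpha)^2\le D(\alpha)\tr\Gamma/\alpha=o(n)$. Under condition b), we choose $\alpha$ with $L_n(\alpha)D(\alpha)=o(\sqrt n)$. In both cases Lemma \ref{lemtrans} applies, $\kappa=o(\sqrt n)$, and $|P\eps|=o_p(n^{-1/4})$.

We use two simple facts. First, $|y|_4\le n^{1/4}|y|$. Second, if $\|y_t\|\le c\|Y_t\|$ for a stationary sequence $Y_t$ with fourth moments, then for every $\tau>0$
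\begin{equation}\label{trunc}
|y|_4^4\le c^2\tau^2|y|^2+\frac{c^4}n\sum_t\|Y_t\|^41_{\{\|Y_t\|>\tau\}} ,
\end{equation}
so that $|y|\pto0$ implies $|y|_4\pto0$, uniformly over such $y$. Let $\bar e$ be the mean of the $\hat\eps_t$. From (\ref{ident}) we now get
\begin{equation}\label{resL4}
|\hat\eps-\eps|_4\pto0,\qquad\|\bar e\|\le\|\bar\eps\|+c\|\bar X_n\|+|P\eps|=o_p(n^{-1/4}).
\end{equation}

\textbf{Step 1.} The operator $R_0=(I-z\Psi\hPi)^{-1}$ satisfies $\sup_z\|R_0\|_\cL\le c$ w.h.p. This is obvious if $\|\Psi\|_\cL<1$. For compact $\Psi$, the ergodic theorem gives, for each $j$,
$$
\lambda_j\|Qv_j\|^2\le\|Q\Gamma Q\|_\cL\le\hl+\|\hG-\Gamma\|_\cL\pto0 .
$$
As $\Psi$ is the norm limit of the operators $\sum_{j\le k}v_j\otimes\Psi v_j$, it follows that $\|\Psi Q\|_\cL\pto0$, and the claim follows from the bound on $R$. Note also that
\begin{equation}\label{resolv}
\hat R=R_0+zR_0\Delta\hat R .
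\end{equation}

\textbf{Step 2.} Uniformly in $z$,
\begin{equation}\label{three}
|\Delta\hat R\hat\eps|_4\pto0,\qquad\|\hat R\bar e\|^2=o_p(n^{-1/2}),\qquad\|\hat RX_0\|^2+\|\hat RX_n\|^2=o_p(\sqrt n).
\end{equation}
Under condition a), (\ref{point}) gives $\|\Delta\|_\cL^2\le|P\eps|^2/\alpha\pto0$. Hence $\sup_z\|\hat R\|_\cL=O_p(1)$ by (\ref{resolv}), and (\ref{three}) follows from (\ref{resL4}). Under condition b), Lemma \ref{lemtrans} d) gives $\|\Delta\hat R\bar e\|\le|\Delta\hat R\hat\eps|=o_p(n^{-1/4})$. With (\ref{resL4}) and (\ref{resolv}) this proves the first two statements, and the third follows from Lemma \ref{lemtrans} c).

By (\ref{resL4})--(\ref{three}), $\sup_z|\hat R\tilde\eps-R_0\eps|_4\pto0$. Lemma \ref{lemtrans} b) then shows that $\sup_z|(R_0-R)\eps|\pto0$, and (\ref{trunc}) extends this to $|\cdot|_4$. We use the coupling of the preceding proof with $p=4$. By (\ref{Nab}),
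\begin{equation}\label{N4}
N_4(a-b)\pto0,\qquad N_4(a)=O_p(1).
\end{equation}

\textbf{Step 3.} Let $h\in\{0,1\}$ and $T^a=\sum_{t<n}U_t^a\otimes U_{t+h}^a$, and define $T^b$ likewise. As $\|\Psi^t\|_\cL$ decreases exponentially, $\sum_{t<n}X_t'\otimes X_{t+h}'-T^b$ is bounded in $L^2$. By Parseval's identity,
\begin{equation}\label{pars}
\sum_{j\ge0}\|\hP^jx\|^2\le\sup_z\|\hat Rx\|^2 .
\end{equation}
So $\sum_t\|\hP^tX_0^*\|^2=o_p(\sqrt n)$ by (\ref{three}). With Lemma \ref{lemlin} a) for the mixed terms, the conditional $L^2$-norm of $\sum_{t<n}X_t^*\otimes X_{t+h}^*-T^a$ is $o_p(\sqrt n)$. Furthermore,
$$
T^a-T^b=\sum_{t<n}\big(U_t^{a-b}\otimes U_{t+h}^a+U_t^b\otimes U_{t+h}^{a-b}\big).
$$
By Lemma \ref{lemlin} b) and (\ref{N4}), $(T^a-\E^*T^a)-(T^b-\E^*T^b)$ has conditional $L^2$-norm $o_p(\sqrt n)$.

\textbf{Step 4.} Since $\hP\hG=\hat C_n\hPi$, it remains to show that $\|n^{-1}\E^*T^a-\hP^h\hG\|_\cS=o_p(n^{-1/2})$. We follow the telescoping argument of \citet{FN}. The orthogonal decomposition $X_+=PX_++\hat\eps$ gives
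$$
\E^*\eps_1^*\otimes\eps_1^*=\hG-\hP\hG\hP^T+\Xi,\qquad\Xi=\frac{X_n\otimes X_n-X_0\otimes X_0}n-\bar e\otimes\bar e .
$$
Consequently
$$
\E^*U_t^a\otimes U_{t+h}^a=\hP^h\hG-\hP^{t+h}\hG(\hP^t)^T+\sum_{j<t}\hP^{j+h}\Xi(\hP^j)^T .
$$
The second term has norm at most $|\hP^{t+h}X_-|\,|\hP^tX_-|$, so its average over $t$ is $O_p(\kappa/n)$ by Lemma \ref{lemtrans} a). By (\ref{pars}), the third has norm at most
$$
\frac1n\sup_z\|\hat RX_n\|^2+\frac1n\sup_z\|\hat RX_0\|^2+\sup_z\|\hat R\bar e\|^2 .
$$
Both bounds are $o_p(n^{-1/2})$.
\end{proof}

\begin{proof}(\textbf{Theorem \ref{thmsharp}})
For a) and b) we construct a process for which, along a sequence of sample sizes, one of the retained score sequences is close to a two-sided moving average of the innovations. The regression then explains a fixed part of the innovation variance.

\textbf{Step 1: the process.} The first coordinate of $X_t$, with unit vector $e$, is a sequence $\xi_t$ of independent random signs. Put $\tau_1=1$. In stages $q=2,3,\ldots$ we choose a large $n=n_q$ and add finitely many coordinates. In case b), $n$ is taken from a sequence along which $b_n/\sqrt n\to\infty$. All random ingredients are independent. For some $w\in[1/n,2/n]$ let
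$$
N=n^3,\quad\rho=n^{-2},\quad\delta=\rho^q/2,\quad\gamma=\sum_{j=0}^q\rho^{2j},\quad\tau_q^2=\frac{3w\delta}{2n} .
$$
Stage $q$ consists of the following parts.
\begin{itemize}
\item One coordinate $\tau_q\xi_{t-q+1}$. It has no innovation, and $\Psi$ produces it from the corresponding coordinate of the previous stage with the weight $\tau_q/\tau_{q-1}$.
\item A block with a basis of unit vectors $e_{i,j}$, $1\le i\le N$, $0\le j\le q$, which are orthogonal except that $\langle e_{i,0},e_{i,q}\rangle=1/2$. Here $\Psi e_{i,j}=\rho e_{i,j+1}$ for $j<q$, and $\Psi e_{i,q}=0$. The innovation is $\sqrt w\,s_te_{J_t,0}$, with random signs $s_t$ and $\pr(J_t=i)=p_i\in(0,2/N]$. This component of $X_t$ is
$$
Y_t=\sqrt w\sum_{j=0}^q\rho^js_{t-j}e_{J_{t-j},j} .
$$
\item In case b) only, one coordinate $\zeta_t$ on which $\Psi$ vanishes. The $\zeta_t$ are i.i.d.\ and symmetric with three values, $\pr(\zeta_t\ne0)=1/(b_n\sqrt n)$, and their variance is $v\in[1/b_n,2/b_n]$. Then $\E\zeta_t^4\le4\sqrt n/b_n$.
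\end{itemize}
The new eigenvalues of $\Gamma$ are $\tau_q^2$, in case b) also $v$, and the products of the $wp_i$ with the eigenvalues of $\sum_j\rho^{2j}e_{1,j}\otimes e_{1,j}$. The latter are $\rho^2,\ldots,\rho^{2q-2}$, one number $\ge1$ and one in $(0,\rho^{2q}]$. So a generic choice of $w,v,p_i$ keeps all eigenvalues positive and simple.

The contribution of stage $q$ to $\|\Psi\|_\cS^2$ is $\tau_q^2/\tau_{q-1}^2+O(qN\rho^2)$. We take $n_q>n_{q-1}$ so large that this number, $w$ and $(\E\zeta_t^4)^{1/2}$ are at most $4^{-q}$. Then (\ref{FNclass}) holds, and in case a) the innovations are bounded. We also require that the total variance of stage $q$ is at most $2^{-q}\min_{2\le i<q}\tau_i^2/n_i$. Consequently, all stages after $q$ together have variance at most $\tau_q^2/n_q$.

Call the $r=r_q$ coordinates added before stage $q$ old. In case a) we take $n_q$ so large that $k_{n_q}\ge r+1$. In case b) we take it so large that all old eigenvalues exceed $1/b_{n_q}$, and we put $k_n=r_q+1$ for $n_q\le n<n_{q+1}$. Because of the coordinate $\zeta_t$, we then have $\lambda_{k_n}\ge1/b_{n_q}\ge1/b_n$.

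In the following steps the old coordinates are fixed and $n\to\infty$. The later stages enter only through the bound on their variance, so all limits are uniform in their choice. Hence $n_q$ can be fixed, before the later stages are, such that the quantities found in Steps 2 and 4 obey their limits up to $1/q$ with probability at least $1-1/q$. This will prove a) and b).

\textbf{Step 2: the residuals.} W.h.p., $J_{-q},\ldots,J_n$ are distinct and $\zeta_0=\ldots=\zeta_n=0$. Then, for $0\le s,t\le n$, $\langle Y_s,Y_t\rangle$ equals $w\gamma$ if $s=t$, $w\delta$ if $|s-t|=q$, and 0 otherwise. Let $\mathbf O$ be the $n\times r$ matrix of the old coordinates of $X_0,\ldots,X_{n-1}$. Let $T_{st}=1_{\{|s-t|=q\}}$ and $y_t=\xi_{t-q}$ for $1\le s,t\le n$. The Gram matrix of $X_0,\ldots,X_{n-1}$ is
$$
\mathbf G=w\gamma I+w\delta\,\mathbf M,\qquad\mathbf M=\frac{\mathbf O\mathbf O^T}{w\delta}+\frac3{2n}yy^T+T+\mathbf E,
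$$
where $\mathbf E\ge0$ comes from the later stages and has expected trace at most $3/(2n)$. The first two terms of $\mathbf M$ have total rank at most $r+1$, and $\|T\|_\cL\le2$. As $k_n\ge r+1$, Weyl's inequality shows that $\mathbf M\le2+o_p(1)$ on the range of $I-P$. Put
$$
f_t=\sum_{j\in\mathbb Z}2^{-|j|}\xi_{t-q+jq},\qquad f=(f_1,\ldots,f_n).
$$
Then $f_{t-q}+f_{t+q}=\frac52f_t-\frac32\xi_{t-q}$, and the ergodic theorem gives
$$
(f,y)\to1,\qquad(f,\xi_+)\to\tfrac12,\qquad|f|^2\to\tfrac53,\qquad\mathbf O^Tf/n\to0 .
$$
For the last limit, note that the only signs $\xi_s$ among the old coordinates of $X_{t-1}$ are $\xi_{t-1},\ldots,\xi_{t-q+1}$. The matrix $\mathbf O^T\mathbf O/n$ has a positive definite limit. So the projection $f'$ of $f$ onto the kernel of $\mathbf O^T$ satisfies $|f'-f|\pto0$, and therefore $|\mathbf Mf'-\frac52f'|\pto0$. Since $P$ commutes with $\mathbf M$ and $\frac52>2$, we conclude that
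\begin{equation}\label{fin}
|(I-P)f|\pto0 .
\end{equation}
Thus $|P\xi_+|^2\ge(\xi_+,Pf)^2/|f|^2\pto3/20$. The first coordinates of the residuals form the vector $(I-P)\xi_+$. Their variance is therefore at most $17/20+o_p(1)$, whereas $\xi_t$ has variance 1. Hence $d_2(\hat F_n,F)\ge1-\sqrt{17/20}-o_p(1)$.

\textbf{Step 3: the fitted model in case b).} Now $k_n=r+1$. Let $W_t\in\mathbb R^{r+1}$ consist of the old coordinates of $X_t$ and of $f_{t+1}$, and define
$$
\Theta x=\frac1n\sum_{t=0}^{n-1}\langle\hG^\dagger X_t,x\rangle W_t,\qquad\text{so that }\ \Theta X_-=PW_- .
$$
We claim that
\begin{equation}\label{Theta}
|\Theta X_--W_-|\pto0,\qquad|\Theta X_+-W_+|\pto0 .
$$
\end{equation}
We have $\mathbf O\mathbf O^T\le\mathbf G$, and $\mathbf G=O_p(w)$ on the range of $I-P$. With (\ref{fin}) this gives the first statement. For the second it remains to show that $\|\Theta X_n\|^2=o_p(n)$.

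As $\mathbf G\ge(w/2)I$, we have $\|\Theta\|_\cL^2\le|W_-|^2/\hl=O_p(n/w)$. Write $X_t=X_t^o+X_t^\nu$, where $X_t^o$ contains the old coordinates. The Gram matrix of $X_0^\nu,\ldots,X_{n-1}^\nu$ has norm $O_p(w)$, so $|\Theta X_-^\nu|=O_p(1)$ and hence $|\Theta X_-^o|=O_p(1)$. Therefore the restriction of $\Theta$ to the old coordinates is $O_p(1)$, and $\Theta X_n^o=O_p(1)$. The vector $(\langle X_n^\nu,X_t\rangle)_{t<n}$ has Euclidean norm at most $w\delta+\tau_q^2\sqrt n+O_p(\tau_q^2)=O_p(w\delta)$. So the projection of $X_n^\nu$ onto the span of $X_0,\ldots,X_{n-1}$ has squared norm $O_p(w\delta^2)$. As $\Theta$ vanishes on the orthogonal complement of this span, $\|\Theta X_n^\nu\|^2=O_p(n\delta^2)$. This proves (\ref{Theta}).

The covariance matrix of $W_t$ is nonsingular. Hence, w.h.p., $\Theta$ is a bijection from the range of $\hPi$ onto $\mathbb R^{r+1}$, and $P$ projects onto the span of the $r+1$ coordinate sequences of $\Theta X_-$. By (\ref{ident}), $\Theta X_t^*$ and $\xi_t^*=\langle X_t^*,e\rangle$ satisfy
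$$
\Theta X_t^*=\hat A\,\Theta X_{t-1}^*+\Theta\eps_t^*,\qquad\xi_t^*=\hat a^T\Theta X_{t-1}^*+\langle\eps_t^*,e\rangle,
$$
where $\hat A,\hat a$ are the least squares coefficients of $\Theta X_+$ and $\xi_+$ on $\Theta X_-$. By (\ref{Theta}), these coefficients and the conditional covariance matrix of the two noise terms converge in probability to those of the population regression of $W_t$ on $W_{t-1}$.

In this regression, the old coordinates which do not involve $\xi$ separate from the rest and have a nilpotent coefficient matrix. The lags of $\xi_t$ are reproduced exactly. The two remaining equations are
$$
\xi_t=\beta f_t+\eta_t,\qquad f_{t+1}=\xi_{t-q+1}+\eta_t',\qquad\beta=3/10,
$$
where $\eta_t,\eta_t'$ are uncorrelated with variances $17/20$ and $2/3$. The limit of $\hat A$ has spectral radius $\beta^{1/q}<1$. The limiting model for $\xi_t^*$ is
\begin{equation}\label{limit}
\xi_t^*=\beta\xi_{t-q}^*+\eta_t+\beta\eta_{t-1}',
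\end{equation}
where now the pairs $(\eta_t,\eta_t')$ are independent over time.

\textbf{Step 4: the mean and the covariance in case b).} The conditional variance of $n^{-1/2}\sum_t\xi_t^*$ converges to the long-run variance of (\ref{limit}), which is
$$
\frac{17/20+2\beta^2/3}{(1-\beta)^2}=\frac{13}7 ,
$$
whereas $n^{-1/2}\sum_t\xi_t$ has variance 1.

Further, $\langle(\hG-\Gamma)e,e\rangle=0$ because $\xi_t^2=1$. In $n^{-1/2}\sum_t(\xi_t^*)^2$, the products of two bootstrap innovations which are $q$ steps apart are uncorrelated with all other terms. The variance of their sum depends only on $n$, $\hat A$, $\hat a$ and the covariance matrix of the noise. By (\ref{limit}) it converges to
$$
\frac{4\beta^2}{(1-\beta^2)^2}\,\E\big(\eta_0\eta_q+\beta^2\eta_0'\eta_q'\big)^2 ,
$$
a positive number which does not depend on $q$. The Mallows distance of two real variables is at least the difference of their standard deviations, so b) follows.

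\textbf{Step 5: part c).} Choose $n_q\to\infty$ with $b_{n_q}\ge2^{q+2}n_q$. Let $\Psi=0$, and let $\eps_t$ have independent Gaussian coordinates, for each $q\ge1$ exactly $4n_q$ of them with variance $2^{-q}/n_q$. The smallest singular value of an $n\times4n$ matrix of independent standard normal variables exceeds $\sqrt n/2$ with probability at least $1-e^{-n/8}$ \citep[Theorem II.13]{DS}. For $n=n_q$ we get $\hat\lambda_n\ge2^{-q}/(4n)\ge1/b_n$ w.h.p. Then $k_n=n$ and $P=I$, so that $\hat F_n$ and the conditional law of $\bar X_n^*$ are point masses.
\end{proof}

\section{Supplementary Material: Bounds for the Sample Eigenvalues}

\begin{proof}(\textbf{Lemma \ref{lemeig} a)})
Let $\alpha=\lambda_{k_n}\to0$ and $T_n=\sqrt\alpha\,(\Gamma+\alpha I)^{-1/2}$. Then $\|T_n\|_\cL\le1$, and $T_nx\to0$ for every $x$ because $\Gamma$ is injective. The stationary version of Lemma \ref{lemlin} b) and dominated convergence give
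$$
n\,\E\|T_n(\hG-\Gamma)T_n\|_\cS^2\le3\Big(\sum_{j\ge0}\big(\E\|T_n\Psi^j\eps_0\|^4\big)^{1/4}\Big)^4\to0 .
$$
As $1/\alpha=O(\sqrt n)$, it follows that $\hG\ge\Gamma-o_p(1)(\Gamma+\alpha I)$. On the span of $v_1,\ldots,v_{k_n}$, the right-hand side is at least $(1-o_p(1))\alpha$. The minimax characterization of eigenvalues completes the proof.
\end{proof}

\begin{proof}(\textbf{Lemma \ref{lemeig} b)})
Write $k=k_n$, and let $m\ge1$ be minimal with $\|\Psi^m\|_\cL^2\lambda_k\le\lambda_{2k}/2$. Then $m\le c\log(1+\lambda_k/\lambda_{2k})$, so $km\le cD(\lambda_{2k})=o(n)$. Put $\eta=\sqrt{km/n}\to0$.

Choose a subspace $V$ of dimension $k$ in the span of $v_1,\ldots,v_{2k}$ such that $(\Psi^m)^T\theta$ is orthogonal to $v_1,\ldots,v_k$ for all $\theta\in V$. For these $\theta$,
$$
\E\langle\Psi^mX_{t-m},\theta\rangle^2\le\lambda_k\|\Psi^m\|_\cL^2\|\theta\|^2\le\tfrac12\langle\Gamma\theta,\theta\rangle .
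$$
Identify $V$ with $\mathbb R^k$ in such a way that $\langle\Gamma\theta,\theta\rangle=\theta^T\theta$, and write $\langle X_t,\theta\rangle=x_t^T\theta$. Then $\E x_t^Tx_t=k$.

Let $\theta^T\theta\ge1$. Given the innovations up to time $t-m$, $Y=x_t^T\theta$ is a constant plus a centered variable with variance at least $1/2$ and kurtosis at most $K$. Conditionally, therefore, $\E Y^4\le8K(\E Y^2)^2$, and the Paley-Zygmund inequality gives $\pr(Y^2\ge1/4)\ge1/(32K)$. So the conditional mean of $\exp(-\min(Y^2,1))$ is at most $e^{-c_3}$ with $c_3=1/(256K)$. Put
$$
\psi(\theta)=\frac1m\Big(c_3n\,1_{\{\theta^T\theta\ge1\}}-\sum_{t=0}^{n-1}\min\big((x_t^T\theta)^2,1\big)\Big).
$$
Iterating the conditional bound within the residue classes modulo $m$ and applying H\"older's inequality across them, we get $\E e^{\psi(\theta)}\le1$ for every $\theta$.

We now smooth as in \citet{AC} and \citet{Ol16}. Let $\pi_\theta$ be the normal distribution with mean $\theta$ and covariance matrix $(\eta/k)I$. By Markov's inequality, $\int e^\psi d\pi_0\le e^k$ w.h.p. For $\theta^T\theta=1$, the Kullback-Leibler divergence of $\pi_\theta$ from $\pi_0$ is $k/(2\eta)$. The variational formula for this divergence gives $\int\psi\,d\pi_\theta\le k+k/(2\eta)$, simultaneously for all such $\theta$. As $\pi_\theta$ has mass at least $1/2$ outside the unit ball,
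$$
\frac1n\sum_t(x_t^T\theta)^2\ge\frac{c_3}2-\frac\eta{nk}\sum_tx_t^Tx_t-\frac{km}n\Big(1+\frac1{2\eta}\Big)=\frac{c_3}2-O_p(\eta).
$$
Thus, w.h.p., $\langle\hG\theta,\theta\rangle\ge\frac{c_3}4\langle\Gamma\theta,\theta\rangle\ge\frac{c_3}4\lambda_{2k}\|\theta\|^2$ for all $\theta\in V$, and hence $\hat\lambda_k\ge c_3\lambda_{2k}/4$.
\end{proof}

\end{document}
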